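# $\alpha$-Well-posedness for Nash equilibria of monotone polynomial games: critical degrees and an optimal error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the boundedness of the strategy sets can be removed from the $\alpha$-well-posedness results of Lignola and Morgan when the costs are polynomials. In finite dimension, a monotone game with closed convex strategy sets and a unique Nash equilibrium is $\alpha$-well-posed if its degree is at most 2, at most 3 for potential games, or at most 5 for unconstrained games. Two-player examples of degrees 3, 4 and 6 show that these bounds are exact. Strict monotonicity removes every restriction on the degree. For strongly monotone polynomial games of degree $d\ge3$ in reflexive Banach spaces, every $\varepsilon$-equilibrium lies within $C(\varepsilon^{1/2}+\varepsilon^{\lfloor (d-1)/2\rfloor})$ of the equilibrium, and both exponents are optimal.

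**Keywords** Nash equilibrium · $\alpha$-well-posedness · monotone polynomial game · error bound · variational inequality

**Mathematics Subject Classification** 49K40 · 49J40 · 91A10

## 1 Introduction

Well-posedness of a game means that a profile from which no player can gain much is close to an exact equilibrium. Here we study this property for games whose strategy sets may be unbounded.

Let $E_1,\dots,E_n$ be real reflexive Banach spaces and $E=E_1\times\dots\times E_n$. Player $i$ has a nonempty closed convex strategy set $Y_i\subseteq E_i$ and a cost $J_i:E\to\mathbb R$ of class $C^2$. With $Y=Y_1\times\dots\times Y_n$, the Nash equilibrium problem is to find $u\in Y$ such that

$$\text{(NEP)}\qquad J_i(u)\le J_i(v_i,u_{-i})\quad\text{for all } v_i\in Y_i,\ i=1,\dots,n.$$

The operator $A=(\partial J_i/\partial u_i)_i$ from $E$ to $E^*$ defines the associated variational inequality

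$$\text{(VI)}\qquad u\in Y\quad\text{and}\quad\langle Au,u-v\rangle\le0\quad\text{for all } v\in Y.$$

Lignola and Morgan [9] obtained the $\alpha$-well-posedness of (NEP) from that of (VI), assuming that $Y$ is bounded and $A$ is uniformly continuous on it. They thus identified two classes of $\alpha$-well-posed games:

- monotone games with a unique equilibrium on compact sets in finite dimension [9, Proposition 3.3];
- strongly monotone games on bounded sets in Hilbert spaces, with $A$ uniformly continuous and $\alpha$ at most twice the modulus [9, Proposition 3.4].

Our aim is to find what remains of these statements without boundedness. For polynomial costs of degree at most $d$, finite dimensional spaces and a unique equilibrium, the answer is the following, for every $\alpha\ge0$.

| Class of games | Always $\alpha$-well-posed | Counterexample |
|---|---|---|
| monotone | $d\le2$ | $d=3$ |
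| monotone and potential | $d\le3$ | $d=4$ |
| monotone, with $Y=E$ | $d\le5$ | $d=6$ |
| strictly monotone | every $d$ | none |

In all the counterexamples (VI) is $\alpha$-well-posed. The last line needs polynomial costs: it fails for a strongly monotone game in the plane whose costs are real analytic and semialgebraic. For strongly monotone polynomial games we also prove a global error bound with optimal exponents, which holds in infinite dimension as well.

The closest earlier work is that of Margiocco, Patrone and Pusillo [10]. They asked which classical uniqueness conditions imply Tikhonov well-posedness (the case $\alpha=0$), and related the question to best reply surfaces approaching each other at infinity. Under strong positivity of the Jacobian they obtained well-posedness for quadratic and for zero-sum games. Our results extend the quadratic case to every degree. Conditions under which a game with scalar strategies and its variational inequality are simultaneously well-posed are given in [13]. Monotone polynomial games on compact sets are studied, for other purposes, in [7].

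Global error bounds are known for the Fukushima gap function of a strongly monotone variational inequality [14] and for convex polynomials [8, 15]. Those residuals allow all the variables to move at once, and they do not control unilateral gains (see Example 3.1 and Theorem 4.2(ii)). For polynomial variational inequalities without monotonicity, Dinh and Pham [3] obtain bounds on compact sets, with exponents depending on the dimension. To our knowledge, neither the critical degrees above nor the optimal global bound for games were known.

Section 2 contains the definitions and two elementary estimates. Section 3 treats strongly and strictly monotone games, and Sect. 4 the critical degrees. Section 5 gives an application to optimization problems with Nash equilibrium constraints.

## 2 Preliminary definitions and results

We set $\|u\|^2=\sum_i\|u_i\|^2$. We denote by $u_{[i]}$ the vector of $E$ whose $i$-th component is $u_i$ and whose other components vanish. For $\alpha\ge0$ and $u\in Y$, let

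$$G_\alpha(u)=\max_i\ \sup_{v_i\in Y_i}\Big(J_i(u)-J_i(v_i,u_{-i})-\frac\alpha2\|u_i-v_i\|^2\Big)\in[0,+\infty].$$

Thus $G_0(u)\le\varepsilon$ means that $u$ is an $\varepsilon$-equilibrium.

**Definition 2.1** [9] *A sequence $(u^k)_k$ in $Y$ is $\alpha$-approximating if $G_\alpha(u^k)\to0$. The game is $\alpha$-well-posed if it has exactly one Nash equilibrium and all $\alpha$-approximating sequences converge strongly to it. It is $\alpha$-well-posed in the generalized sense if equilibria exist and each $\alpha$-approximating sequence has a subsequence converging strongly to one of them.*

Since $G_\alpha\le G_0$, a sequence with $\|u^k\|\to\infty$ and $G_0(u^k)\to0$ excludes both properties for every $\alpha$.

**Definition 2.2** *The game is*

- *monotone if $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in Y$, and strictly monotone if this inequality is strict for $u\ne v$;*
- *strongly monotone with modulus $\beta>0$ if $\langle Au-Av,u-v\rangle\ge\beta\|u-v\|^2$ for all $u,v\in Y$;*
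- *potential (cf. [11]) if $A$ is the derivative of a function $P:E\to\mathbb R$;*
- *polynomial of degree at most $d$ if each $J_i$ has the form $\sum_{j=0}^dT_j(u,\dots,u)$, with $T_j$ continuous and $j$-linear.*

Monotonicity is required only on $Y$. We use the following standard facts about monotone games [4, 6].

- Each cost is convex in the player's own strategy, and the Nash equilibria are the solutions to (VI).
- These are also the points $u\in Y$ with $\langle Av,u-v\rangle\le0$ for all $v\in Y$ (Minty's lemma).
- A solution exists if, for some $v\in Y$, $\langle Au-Av,u-v\rangle/\|u-v\|\to\infty$ as $\|u\|\to\infty$ in $Y$. Under strict monotonicity there is at most one solution.

The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2.1** *Let $u\in Y$ and $h=h_{[i]}$, with $u-h\in Y$ and $b=\langle Au,h\rangle>0$. Assume that $K\ge0$ satisfies $\langle Au-A(u-\tau h),h\rangle\le K\tau$ for all $\tau\in[0,1]$. Then*

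$$G_\alpha(u)\ge\frac{b^2}{2(b+K+\alpha\|h\|^2)}.$$

*Proof* By integration, for $\tau\in[0,1]$,

$$J_i(u)-J_i(u-\tau h)-\frac\alpha2\|\tau h\|^2\ge b\tau-(K+\alpha\|h\|^2)\frac{\tau^2}2 .$$

Take $\tau=b/(b+K+\alpha\|h\|^2)$. $\square$

We shall often use that $b\mapsto b^2/(b+M)$ is increasing on $]0,\infty[$ when $M\ge0$.

**Lemma 2.2** *Let $u,v\in Y$, $\sigma>0$ and $0<r\le\|u-v\|$. Assume that $\langle Au,u-v\rangle\ge\sigma\|u-v\|$ and that $A$ is $\ell$-Lipschitz on $\{z\in Y:\|z-u\|\le r\}$. Then*

$$G_\alpha(u)\ge\frac{\sigma^2}{2n^2(\sigma/r+\ell+\alpha)}.$$

*Proof* For some $i$, the vector $h=r(u-v)_{[i]}/\|u-v\|$ satisfies $\langle Au,h\rangle\ge\sigma r/n$. Moreover $u-h\in Y$ and $\|h\|\le r$. Apply Lemma 2.1 with $K=\ell r^2$. $\square$

**Remark 2.1** Since $A$ is locally Lipschitz, Lemma 2.2 keeps $G_\alpha$ away from zero near any point of $Y$ that does not solve (VI). Hence a finite dimensional monotone game having an equilibrium is $\alpha$-well-posed in the generalized sense as soon as its $\alpha$-approximating sequences are bounded. If the equilibrium is also unique, the game is $\alpha$-well-posed.

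## 3 $\alpha$-Well-posedness for strongly and strictly monotone polynomial games

To use Lemma 2.1 far from the equilibrium, we must bound the curvature $K$. The degree alone gives only $\|A'(u)\|=O(\|u\|^{d-2})$, which is too weak. The next lemma extracts a better bound from monotonicity. Normalization and compactness arguments of this kind are familiar for convex polynomials (see, e.g., [2]).

For a polynomial map $F$ between Euclidean spaces, $|F|$ denotes the largest modulus of its coefficients. For $\delta>0$, consider the rhombus

$$\Omega_\delta=\{(t,s)\in\mathbb R^2:\ \delta|s|\le t\le1-\delta|s|\}.$$

**Lemma 3.1** *For every $m$ there exist $\delta_m\in\,]0,1]$ and $C_m>0$ with the following property. If $0<\delta\le\delta_m$ and $F=(F_1,F_2):\mathbb R^2\to\mathbb R^2$ is a polynomial map of degree at most $m$, monotone on $\Omega_\delta$, then $|F|\le C_m\,p(F)$, where*

$$p(F)=|F_1(1,0)|+|F_2(1,0)|+\max_{|s|\le1}\big(|F_2(0,s)|+|F_1(0,s)+F_1(0,-s)|\big).$$

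*Proof* Otherwise there are numbers $\delta^k\to0$ and maps $F^k$, monotone on $\Omega_{\delta^k}$, with $|F^k|=1$ and $p(F^k)\to0$. A subsequence converges to a polynomial map $F$ with $|F|=1$ and $p(F)=0$. Any two points of $]0,1[\,\times\mathbb R$ belong to $\Omega_{\delta^k}$ for large $k$. So, by continuity, $F$ is monotone on $[0,1]\times\mathbb R$.

From $p(F)=0$ we get that $F(1,0)=0$, that $F_2(0,\cdot)=0$, and that $F_1(0,\cdot)$ is odd. Monotonicity between $(1,0)$ and $(0,s)$ gives $F_1(0,s)\le0$ for all $s$. Hence $F_1(0,\cdot)=0$.

Thus $F$ vanishes at $z_1=(1,0)$, $z_2=(0,1)$ and $z_3=(0,-1)$. Let $z=\sum_j\lambda_jz_j$, with $\lambda_j>0$ and $\sum_j\lambda_j=1$. The three numbers $\langle F(z),z-z_j\rangle$ are nonnegative, and their average with weights $\lambda_j$ is zero. So they all vanish, and $F(z)=0$. The polynomial map $F$ is therefore zero on an open triangle, which contradicts $|F|=1$. $\square$

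For $d\ge3$ we write

$$q=\Big\lfloor\frac{d-1}2\Big\rfloor .$$

Given an equilibrium $u^\circ$, we denote by $L$ an upper bound for the norms of the derivatives $A^{(j)}(u^\circ)$, $1\le j\le d-1$.

**Proposition 3.1** *Let the game be monotone and polynomial of degree at most $d$, with $d\ge3$. Let $u^\circ$ be a Nash equilibrium such that, for some $\beta>0$,*

$$\langle Au-Au^\circ,u-u^\circ\rangle\ge\beta\|u-u^\circ\|^2\quad\text{for all } u\in Y\text{ with }\|u-u^\circ\|\ge1.\tag{1}$$

*Then there exist $R_0=R_0(d)\ge1$ and $c=c(n,d,\alpha,\beta,L)>0$ such that*

$$G_\alpha(u)\ge c\,\|u-u^\circ\|^{1/q}\quad\text{for all } u\in Y\text{ with }\|u-u^\circ\|\ge R_0 .$$

*Proof* We may assume that $u^\circ=0$. Let $B=A-A(0)$ and $R_0=\delta_{d-1}^{-2}$. Fix $u\in Y$ with $R=\|u\|\ge R_0$, and set

$$D=\langle Bu,u\rangle\ge\beta R^2,\qquad\rho=R^{1/(2q)}\ge1,\qquad\delta=\rho/R\le R^{-1/2}\le\delta_{d-1}.$$

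Choose $i$ such that $x=u_{[i]}$ satisfies $\langle Bu,x\rangle\ge D/n$, and put

$$y=u-x,\qquad w=\delta(x-y),\qquad h=\delta x=\tfrac12(\delta u+w).$$

Then $\|w\|=\rho$ and $\|h\|\le\rho$. Since $Y$ is a product of convex sets and contains $0$ and $u$, it contains $\lambda x+\mu y$ for all $\lambda,\mu\in[0,1]$. In particular $u-h\in Y$ and $x\in Y$, so that $\langle A(0),x\rangle\ge0$. Hence

$$b=\langle Au,h\rangle\ge\langle Bu,h\rangle\ge\delta D/n.\tag{2}$$

The point $tu+sw=(t+\delta s)x+(t-\delta s)y$ belongs to $Y$ for $(t,s)\in\Omega_\delta$. So the polynomial map

$$F(t,s)=\big(\langle B(tu+sw),u\rangle,\ \langle B(tu+sw),w\rangle\big)$$

is monotone on $\Omega_\delta$. We now estimate $p(F)$. First,

$$F_1(1,0)=D,\qquad|F_2(1,0)|=|2\langle Bu,h\rangle-\delta D|\le2b+D.$$

Next, let $|s|\le1$. Taylor's formula at $0$ and the inequality $d\le4q$ give

$$|F_2(0,s)|=|\langle B(sw),w\rangle|\le C\rho^d\le CR^2.$$

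Only terms of even degree remain in $B(sw)+B(-sw)$, and the largest even integer not exceeding $d-1$ is $2q$. Therefore

$$|F_1(0,s)+F_1(0,-s)|\le C\rho^{2q}R=CR^2.$$

Since $R^2\le D/\beta$, Lemma 3.1 yields $|F|\le C(b+D)$.

Finally,

$$\langle B(u-\tau h),h\rangle=\tfrac12(\delta F_1+F_2)\big(1-\tfrac{\tau\delta}2,-\tfrac\tau2\big),$$

and the derivative of this function of $\tau\in[0,1]$ has modulus at most $C|F|$. So Lemma 2.1 applies with $K=C(b+D)$. Using $\|h\|^2\le D/\beta$ and (2), we obtain

$$G_\alpha(u)\ge c\,\frac{b^2}{b+D}\ge c\,\delta^2D\ge c\,\rho^2=c\,R^{1/q}.\qquad\square$$

**Theorem 3.1** *Assume that the game is*

(i) *polynomial of degree at most $d$, with $d\ge3$;*

(ii) *strongly monotone with modulus $\beta$.*

*Then it is $\alpha$-well-posed for every $\alpha\ge0$, and its equilibrium $u^\circ$ satisfies*

$$\|u-u^\circ\|\le C\big(G_\alpha(u)^{1/2}+G_\alpha(u)^{q}\big)\quad\text{for all } u\in Y,\tag{3}$$

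*where $C$ depends only on $n,d,\alpha,\beta$ and $L$.*

*Proof* A unique equilibrium exists, and (1) holds. Let $R=\|u-u^\circ\|>0$. If $R\ge R_0$, Proposition 3.1 gives $R\le CG_\alpha(u)^q$.

Let $R\le R_0$. By Taylor's formula, $A$ is $Le^{2R_0}$-Lipschitz on the ball with center $u^\circ$ and radius $2R_0$. Moreover, $\langle Au,u-u^\circ\rangle\ge\beta R^2$. Lemma 2.2, with $v=u^\circ$, $\sigma=\beta R$ and $r=R$, gives $G_\alpha(u)\ge cR^2$. This proves (3), and $\alpha$-well-posedness follows. $\square$

**Remark 3.1** If $d\le2$, the operator $A$ is globally Lipschitz, and the last step gives $\|u-u^\circ\|\le CG_\alpha(u)^{1/2}$ on all of $Y$. The game $J_i=u_i^2$, $Y_i=\mathbb R$, shows that the exponent $1/2$ cannot be increased.

We now show that the exponent $q$ cannot be decreased.

**Theorem 3.2** *Let $q\ge1$ be an integer and $0<\gamma<q$. There is a strongly monotone two-player polynomial game of degree $2q+1$, with closed convex cones $Y_1\subset\mathbb R$ and $Y_2\subset\mathbb R^4$, such that*

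$$\sup_{u\in Y}\frac{\|u-u^\circ\|}{1+G_\alpha(u)^\gamma}=+\infty\quad\text{for every }\alpha\ge0.$$

*Proof* Choose $\theta\in\,]0,1/4[$ with $\gamma(1/q+4\theta)<1$. Player 1 chooses $t\ge0$. Player 2 chooses $y\in\mathbb R$ and $w$ in the closed convex cone

$$W=\{(\lambda,s,z):\ \lambda\ge0,\ s\ge0,\ 0\le z\le\lambda^{1-\theta}s^\theta\}.$$

With the convex polynomial $g(a,w)=(a^2+s^2)^q-z$, define

$$J_1=\frac{t^2}2+t\,g(y-t,w)-2\int_0^tg(y-\tau,w)\,d\tau,\qquad J_2=\frac{y^2+\|w\|^2}2+t\,g(y-t,w).$$

Then

$$A(t,y,w)=(t-g-tg_a,\ y+tg_a,\ w+t\nabla_wg),$$

where $g$ and its derivatives are evaluated at $(y-t,w)$. In other words, $A=I+T^{\top}\!\circ H\circ T$, where $T(t,y,w)=(t,y-t,w)$ and $H(t,\xi)=(-g(\xi),t\nabla g(\xi))$. For $t,t'\ge0$, the product $\langle H(t,\xi)-H(t',\xi'),(t-t',\xi-\xi')\rangle$ equals

$$t\big[g(\xi')-g(\xi)-\langle\nabla g(\xi),\xi'-\xi\rangle\big]+t'\big[g(\xi)-g(\xi')-\langle\nabla g(\xi'),\xi-\xi'\rangle\big]\ge0.$$

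So the game is strongly monotone with modulus 1.

Let $t$ be large and let $(y,w)$ be the best reply of player 2. Put $u=(t,y,w)$ and $a=y-t$. Optimality in $y$ reads

$$y+tg_a=t+a+2qta(a^2+s^2)^{q-1}=0,$$

which implies $-1\le a<0$. Moreover, $w$ minimizes $tg(a,\cdot)+\|\cdot\|^2/2$ on $W$. Comparing with $(t^{1-\theta},1,t^{1-2\theta})\in W$, we get, for large $t$,

$$tg(a,w)+\frac{\|w\|^2}2\le2^qt-t^{2-2\theta}+\frac{t^{2-2\theta}+1+t^{2-4\theta}}2\le-\frac{t^{2-2\theta}}4.$$

Since $g\ge-z$, it follows that $t^{1-2\theta}/4\le z\le2t$ and $-2t\le g\le0$. Consequently,

$$\Big|\frac{\partial J_1}{\partial t}(u)\Big|=|t-g+y|\le4t.\tag{4}$$

Next we bound $s$ from below. The curve $\tau\mapsto(\lambda\tau^{-\theta},s\tau^{1-\theta},z)$, $\tau>0$, lies in $W$. Optimality at $\tau=1$ gives

$$\theta\lambda^2=(1-\theta)\big(s^2+2qts^2(a^2+s^2)^{q-1}\big)\le3qt(1+s^2)^q.$$

The same upper bound holds trivially for $\theta s^2$. It therefore holds for $\theta z^2$, because $z\le\max\{\lambda,s\}$. Using $z\ge t^{1-2\theta}/4$, we obtain, for large $t$,

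$$s^{2q}\ge c\,t^{1-4\theta}.\tag{5}$$

At any $t'\ge0$, the second derivative of $J_1(\cdot,y,w)$ is

$$1+t'g_{aa}(y-t',w)\ge2t's^{2q-2}.$$

For $r\ge-t$ and $\tau\in[0,1]$ one has $t+\tau r\ge(1-\tau)t$. So Taylor's formula with integral remainder and (4) give

$$J_1(t+r,y,w)-J_1(t,y,w)\ge-4t|r|+\tfrac23\,ts^{2q-2}r^2\ge-6ts^{2-2q}.$$

Player 2 cannot gain anything. Hence, by (5),

$$G_\alpha(u)\le G_0(u)\le6ts^{2-2q}\le Ct^{1/q+4\theta}.$$

Since $\|u\|\ge t$, the choice of $\theta$ proves the result. $\square$

In finite dimension, strict monotonicity is enough to obtain (1).

**Lemma 3.2** *Let $E$ be finite dimensional and let $A$ be a polynomial map, monotone on a closed convex set $Z$. Let $v\in Z$, and assume that $D(u)=\langle Au-Av,u-v\rangle$ is positive on $Z\setminus\{v\}$. Then there is $\beta>0$ such that $D(u)\ge\beta\|u-v\|^2$ for all $u\in Z$ with $\|u-v\|\ge1$.*

*Proof* Let $u\in Z$ with $R=\|u-v\|\ge1$, and let $\mu>0$ be the minimum of $D$ on $\{z\in Z:\|z-v\|=1\}$. The polynomial

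$$\psi(t)=\langle A(v+t(u-v))-Av,u-v\rangle$$

is nondecreasing on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=D(u)$. By the equivalence of norms on polynomials of bounded degree, $|\psi'|\le CD(u)$ on $[0,1]$. Hence $R\mu\le\psi(1/R)\le CD(u)/R$. $\square$

**Theorem 3.3** *If $E$ is finite dimensional, every strictly monotone polynomial game is $\alpha$-well-posed for every $\alpha\ge0$. Moreover, the sets $\{u\in Y:G_\alpha(u)\le\varepsilon\}$ are bounded for all $\varepsilon>0$.*

*Proof* Lemma 3.2, with $Z=Y$, gives the coercivity condition recalled in Sect. 2. So there is a unique equilibrium $u^\circ$, and the same lemma with $v=u^\circ$ gives (1). The result follows from Proposition 3.1 and Remark 2.1. $\square$

Theorems 3.1 and 3.3 do not extend to real analytic semialgebraic costs.

**Example 3.1** Let $Y_1=Y_2=\mathbb R$ and let $\kappa\in\,]0,1]$ be rational. With $t=u_1+u_2$, $a=u_1-u_2$ and $\eta(t)=(1+t^2)^{-\kappa/2}$, set

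$$J_1=J_2=P=t^2+3a^2+\sqrt{4t^2a^2+\eta(t)^2}.$$

The function $P$ is the maximum of $t^2+3a^2+2\lambda ta+\mu\eta(t)$ over $\lambda^2+\mu^2=1$. Since $|\eta''|\le(1+2t^2)/(1+t^2)^2\le1$, the Hessians of these functions in $(t,a)$ are bounded below by

$$\begin{pmatrix}1&2\lambda\\2\lambda&6\end{pmatrix}\succeq\frac27\,I.$$

So $P$ is strongly convex, and the game is strongly monotone.

At $u=(k,k)$ we have $t=2k$ and $P=t^2+\eta(t)$. After a unilateral change by $r$, the cost is at least

$$(t+r)^2+3r^2+2|(t+r)r|\ge(|t+r|+|r|)^2\ge t^2.$$

Hence $G_0(k,k)\le\eta(2k)\to0$, and the game is $\alpha$-well-posed for no $\alpha$.

**Remark 3.2** In this example $\|A'(u)\|=O(\|u\|^{2+\kappa})$, because the square root is at least $\eta(t)$. The exponent 2 is critical. Indeed, suppose that a strongly monotone game satisfies $\|A'(u)\|\le C(1+\|u\|^2)$ on $Y$. With $R=\|u-u^\circ\|$, Lemma 2.2 gives $G_\alpha(u)\ge cR^2/(1+R^2)$, so the game is $\alpha$-well-posed. Polynomial games may exceed this growth by any power of $\|u\|$, and Theorem 3.1 still applies to them.

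## 4 $\alpha$-Well-posedness for monotone polynomial games: the critical degrees

Throughout this section $E$ is finite dimensional. Since the statements concern all $\alpha\ge0$, we may assume that the norms are Euclidean. The first lemma is a standard recession argument (cf. [4]).

**Lemma 4.1** *Let the game be monotone, with a nonempty bounded set of equilibria. If $u^k\in Y$ and $\|u^k\|\to\infty$, there exist $v\in Y$ and $\sigma>0$ such that $\langle Au^k,u^k-v\rangle\ge\sigma\|u^k-v\|$ along a subsequence.*

*Proof* Along a subsequence, $u^k/\|u^k\|$ converges to a recession direction $e\neq0$ of $Y$. Let $u^\circ$ be an equilibrium. If $\langle Av,e\rangle\le0$ for all $v\in Y$, Minty's lemma shows that $u^\circ+te$ is an equilibrium for every $t\ge0$, which is excluded. So $\langle Av,e\rangle>0$ for some $v\in Y$. The conclusion follows from $\langle Au^k,u^k-v\rangle\ge\langle Av,u^k-v\rangle$. $\square$

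The unconstrained case needs two more lemmas. The first is an analogue, for monotone maps, of the known fact that a convex polynomial which is affine on a line is affine on all parallel lines (cf. [1]).

**Lemma 4.2** *Let $A$ be a polynomial map, monotone on $\mathbb R^N$, with $A(0)=0$, and let $M=A'(0)$. Then $V=\{e:\langle Ae,e\rangle=0\}$ is a linear subspace and, for all $e\in V$ and $z\in\mathbb R^N$,*

$$\langle Az,e\rangle=-\langle Me,z\rangle,\qquad A(z+e)=Az+Me.\tag{6}$$

*Proof* Let $e\in V$. The nondecreasing polynomial $t\mapsto\langle A(te),e\rangle$ vanishes at 0 and at 1, hence identically. In particular $\langle Me,e\rangle=0$. Monotonicity between $z$ and $te$ gives

$$\langle A(te),z\rangle+t\langle Az,e\rangle\le\langle Az,z\rangle\quad\text{for all } t\in\mathbb R.\tag{7}$$

Applied to $z$ and $-z$, this shows that the polynomial $t\mapsto\langle A(te),z\rangle$ has at most linear growth. Thus $A(te)=tMe$. The left side of (7) is then linear in $t$ and bounded above, which proves the first identity in (6).

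Differentiating this identity, we get $A'(z)^\top e=-Me$. So the positive semidefinite matrix $S=A'(z)+A'(z)^\top$ satisfies $\langle Se,e\rangle=0$, and therefore $Se=0$. Hence $A'(z)e=Me$ for all $z$, which gives the second identity.

Conversely, let $e$ satisfy the first identity for all $z$. Differentiation at $0$ in the direction $e$ gives $\langle Me,e\rangle=0$, and then $z=e$ gives $e\in V$. As this identity is linear in $e$, the set $V$ is a subspace. $\square$

**Lemma 4.3** *There is $C>0$ such that every polynomial map $F:\mathbb R^3\to\mathbb R^3$ of degree at most 4, monotone on $\mathbb R^3$ and with $F(0)=0$, satisfies*

$$|F|\le C\big(|F_1(1,1,0)|+|F_2(0,1,0)|+|F_3(0,0,1)|+\|\partial_2F(0)\|+\|\partial_3F(0)\|\big).$$

*Proof* These maps form a closed cone in a finite dimensional space. By compactness, it suffices to show that the right side vanishes only for $F=0$. If it vanishes, Lemma 4.2, applied to the second and third coordinate directions, gives $F(\xi)=(\psi(\xi_1),0,0)$. The polynomial $\psi$ is nondecreasing and $\psi(0)=\psi(1)=0$, so $\psi=0$. $\square$

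**Theorem 4.1** *Let the game be monotone and polynomial of degree at most $d$, with a nonempty bounded set of Nash equilibria. Assume that one of the following conditions holds:*

(i) $d\le2$;

(ii) *the game is potential and $d\le3$;*

(iii) *$Y=E$ and $d\le5$.*

*Then, for every $\alpha\ge0$, the game is $\alpha$-well-posed in the generalized sense. If the equilibrium is unique, it is $\alpha$-well-posed.*

*Proof* We may assume that $0$ is an equilibrium. By Remark 2.1, it suffices to show that every sequence in $Y$ with $\|u^k\|\to\infty$ has a subsequence on which $G_\alpha$ is bounded away from zero.

*Case* (i). The operator $A$ is Lipschitz. Apply Lemma 4.1, and then Lemma 2.2 with $r=1$.

*Case* (ii). The potential $P$ is a polynomial of degree at most 3. It is convex on $Y$, and its set of minimizers on $Y$ is bounded. Hence there is $\sigma>0$ such that, for $u\in Y$ with $R=\|u\|$ large,

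$$\Delta=\langle Au,u\rangle\ge P(u)-P(0)\ge\sigma R.$$

Let $H=P''(0)$ and let $T=P'''$, a constant symmetric trilinear form. By convexity,

$$P''(z)(h,h)=H(h,h)+T(z,h,h)\ge0\quad\text{for } z\in Y,\ h\in\operatorname{span}Y.$$

Choose $i$ such that $x=u_{[i]}$ satisfies $\langle Au,x\rangle\ge\Delta/n$, and let $y=u-x$. Both $x$ and $y$ belong to $Y$. So the four numbers

$$T(x,x,x),\quad T(x,x,y),\quad T(x,y,y),\quad T(y,y,y)$$

are at least $-CR^2$. Their sum with weights $1,3,3,1$ is

$$T(u,u,u)=2\big(\Delta-\langle A(0),u\rangle-H(u,u)\big)\le2\Delta.$$

Each of them is therefore at most $C(\Delta+R^2)$. Consequently, for $\tau\in[0,1]$,

$$P''(u-\tau x)(x,x)=H(x,x)+(1-\tau)T(x,x,x)+T(x,x,y)\le C(\Delta+R^2).$$

Lemma 2.1 with $h=x$ gives $G_\alpha(u)\ge c\Delta^2/(\Delta+R^2)$. This is bounded away from zero, because $\Delta\ge\sigma R$.

*Case* (iii). Now $A(0)=0$. The polynomial $D(u)=\langle Au,u\rangle$ is nonnegative on $E$ and has degree at most 5. So its degree is at most 4.

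Let $M$ and $V$ be as in Lemma 4.2 and let $U=(MV)^\perp$. Let $Z$ be the orthogonal complement of $U\cap V$ in $U$. Since $Z\cap V=\{0\}$, Lemma 3.2 gives

$$D(z)\ge c\|z\|^2\quad\text{for } z\in Z,\ \|z\|\ge1.\tag{8}$$

By Lemma 4.1, it suffices to bound $G_\alpha$ from below on the set $\{\|Au\|\ge\sigma\}$, for each fixed $\sigma>0$. Take $u$ in this set and put $r=1+\|Au\|$. Write

$$u=e+z+w,\qquad e\in U\cap V,\quad z\in Z,\quad w\in MV.$$

There is $e'\in V$ with $Me'=w$ and $\|e'\|\le C\|w\|$. By (6),

$$\|w\|^2=\langle Me',u\rangle=-\langle Au,e'\rangle\le Cr\|w\|,$$

so that $\|w\|\le Cr$. Again by (6), and because $\langle Me,z\rangle=0$,

$$|\langle A(z+w),z\rangle|=|\langle Au,z\rangle|\le r\|z\|.$$

Choose $i$ such that $h=(Au)_{[i]}$ satisfies $\|h\|^2\ge\|Au\|^2/n$. Then $b=\langle Au,h\rangle=\|h\|^2$ lies between $cr^2$ and $r^2$. With $\Phi\xi=\xi_1z+\xi_2w+\xi_3h$, apply Lemma 4.3 to

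$$F(\xi)=\big(\langle A\Phi\xi,z\rangle,\ \langle A\Phi\xi,w\rangle,\ \langle A\Phi\xi,h\rangle\big).$$

We have $|F_1(1,1,0)|\le r\|z\|$. The numbers $F_2(0,1,0)=D(w)$ and $F_3(0,0,1)=D(h)$ lie in $[0,Cr^4]$. The entries of $\partial_2F(0)$ and $\partial_3F(0)$ are scalar products of $Mw$ or $Mh$ with $z$, $w$ or $h$, so their moduli are at most $C(r\|z\|+r^2)$. Hence

$$|F|\le C(r^4+r\|z\|).$$

Since $D(z)=F_1(1,0,0)$, inequality (8) gives $\|z\|\le Cr^2$, and thus $|F|\le Cr^4$. Finally, by (6), for $\tau\in[0,1]$,

$$\langle Au-A(u-\tau h),h\rangle=F_3(1,1,0)-F_3(1,1,-\tau)\le Cr^4\tau.$$

Lemma 2.1, with $b\ge cr^2$ and $K=Cr^4$, bounds $G_\alpha(u)$ from below by a positive constant. $\square$

**Theorem 4.2** *None of the bounds on $d$ in Theorem 4.1 can be increased. More precisely, each of the following two-player games is monotone and has $0$ as its unique Nash equilibrium, but is $\alpha$-well-posed for no $\alpha\ge0$, even in the generalized sense:*

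(i) *the cubic game with $Y_1=Y_2=[0,\infty[$ and*

$$J_1=u_1+(u_1-u_2)^2(u_1+5u_2),\qquad J_2=u_2+(u_1-u_2)^2(u_2+5u_1);$$

(ii) *the quartic potential game with $Y_1=\{(\lambda,s,z):\lambda\ge0,\ s\ge0,\ z^2\le\lambda s\}$, $y\in Y_2=\mathbb R$ and*

$$J_1=J_2=P=\big((\lambda-y)^2+s^2\big)^2+\lambda+s-z;$$

(iii) *the sextic game with $Y_1=Y_2=\mathbb R$ and*

$$J_1=\tfrac16(u_1-u_2)^6-u_1u_2,\qquad J_2=\tfrac16(u_1-u_2)^6+u_1u_2.$$

*Proof* In each case we exhibit points tending to infinity along which $G_0\to0$.

(i) One has $\langle A'(u)h,h\rangle=6(u_1+u_2)(h_1-h_2)^2\ge0$ on $Y$, so the game is monotone. Since $A(0)=(1,1)$, the origin solves (VI). No other point $u$ does, because $\langle Au,u\rangle\ge u_1+u_2>0$.

At $(k,k)$, a unilateral change by $r\ge-k$ modifies the player's cost by

$$r+r^2(6k+r)\ge r+5kr^2\ge-\frac1{20k}.$$

Thus $G_0(k,k)\le1/(20k)$.

(ii) The polynomial $P$ is convex. It is positive on $Y\setminus\{0\}$, since $|z|\le(\lambda+s)/2$ there. So the game is monotone and $0$ is its only equilibrium.

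For $s\ge1$ let $m=4s^3+1$, and consider the point of $Y$ with $\lambda=y=4m^2s$ and $z=2ms$. Player 2 is at a best reply. Any $(\lambda+r,s',z')\in Y_1$ satisfies

$$z'\le ms'+\frac{\lambda+r}{4m}=ms'+ms+\frac r{4m}.$$

So this deviation changes $P$ by at least

$$\big[s'^4-s^4-4s^3(s'-s)\big]+2r^2s'^2+r^4-|r|.$$

The bracket equals $(s'-s)^2(s'^2+2ss'+3s^2)$, which is at least $3s^2(s'-s)^2$.

- If $s'\le s/2$, the change is at least $\frac34+r^4-|r|\ge0$.
- If $s'\ge s/2$, it is at least $r^2s^2/2-|r|\ge-1/(2s^2)$.

Thus $G_0\le1/(2s^2)$ at the chosen point, and we let $s\to\infty$.

(iii) With $a=u_1-u_2$, one has $Au=(a^5-u_2,\ u_1-a^5)$. This is the sum of the gradient of a convex function and a skew linear map, so it is monotone. It vanishes only at $0$.

For $a>0$, take $u=(a^5+a,a^5)$. Then $Au=(0,a)$, so player 1 is at a best reply. If player 2 moves by $r$, and $x=1-r/a$, the cost $J_2$ changes by

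$$\frac{a^6}6(x^6-6x+5)+ar\ge\frac{a^4r^2}2+ar\ge-\frac1{2a^2}.$$

Here we used $x^6-6x+5-3(x-1)^2=(x^2-1)^2(x^2+2)\ge0$. Thus $G_0(u)\le1/(2a^2)$, and we let $a\to\infty$. $\square$

**Remark 4.1** In these games, and in Example 3.1, the problem (VI) is $\alpha$-well-posed in the sense of [9] for every $\alpha\ge0$. Indeed, consider a sequence in $Y$ along which the Fukushima gap function [5]

$$\sup_{v\in Y}\Big(\langle Au,u-v\rangle-\frac\alpha2\|u-v\|^2\Big)$$

tends to zero. The sequence is bounded: otherwise, a step of small fixed length towards the point $v$ of Lemma 4.1 would keep the gap away from zero. Its cluster points have zero gap, so they solve (VI).

Hence the passage from (VI) to (NEP) in [9, Theorem 3.4] fails on unbounded sets when $A$ is Lipschitz only on bounded subsets. Also, the games of Theorem 4.2 satisfy every assumption of [9, Proposition 3.3] except boundedness.

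## 5 $\alpha$-Well-posedness for optimization problems with Nash equilibrium constraints

Let $X$ be a topological space and $f:X\times E\to\mathbb R\cup\{+\infty\}$. For $x\in X$, let $\Gamma(x)$ be a game with nonempty closed convex strategy sets $Q_i(x)$. Denote their product by $Q(x)$, the operator by $A(x,\cdot)$, the gap by $G_\alpha(x,\cdot)$ and the equilibrium set by $\mathcal N(x)$. Consider the problem

$$\text{(OPNEC)}\qquad\min\{f(x,u):\ x\in X,\ u\in\mathcal N(x)\}.$$

Following [9], a sequence $(x^k,u^k)_k$ is $\alpha$-approximating if $u^k\in Q(x^k)$, $G_\alpha(x^k,u^k)\to0$, and $\limsup_kf(x^k,u^k)$ does not exceed the infimum in (OPNEC). The two notions of $\alpha$-well-posedness are then defined as in Definition 2.1.

The constant in (3) does not depend on the strategy sets. This gives a counterpart of [9, Theorem 4.3] for polynomial costs, with no bound on the sets $Q_i(x)$ and no restriction on $\alpha$.

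**Theorem 5.1** *Assume that:*

(i) *every $\Gamma(x)$ is polynomial of degree at most $d$ and strongly monotone with modulus $\beta$, where $d$ and $\beta$ do not depend on $x$;*

(ii) *if $x^k\to x$, then $A(x^k,\cdot)\to A(x,\cdot)$ uniformly on bounded subsets of $E$;*

(iii) *if $x^k\to x$, then every point of $Q(x)$ is a strong limit of points $v^k\in Q(x^k)$, and every weak limit of such points belongs to $Q(x)$;*

(iv) *$X$ is sequentially compact and $f$ is sequentially lower semicontinuous, with the strong topology on $E$.*

*Then, for every $\alpha\ge0$, (OPNEC) is $\alpha$-well-posed in the generalized sense. If its solution is unique, it is $\alpha$-well-posed.*

*Proof* Let $u(x)$ be the unique equilibrium of $\Gamma(x)$, and let $x^k\to x$. We first check that $u(x^k)\to u(x)$, by the classical argument of Mosco [12]. Take $v^k\in Q(x^k)$ with $v^k\to u(x)$. Then $A(x^k,v^k)\to A(x,u(x))$, and

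$$\beta\|v^k-u(x^k)\|^2\le\langle A(x^k,v^k),v^k-u(x^k)\rangle.$$

So $(u(x^k))_k$ is bounded. Along any subsequence with a weak limit $w$, one has $w\in Q(x)$, and the right side tends to $\langle A(x,u(x)),u(x)-w\rangle\le0$. This proves the convergence.

By (ii), the polynomials $A(x^k,\cdot)$ are uniformly bounded on bounded sets. Since their degrees are bounded, the same holds for their derivatives. Hence (3) holds for all the games $\Gamma(x^k)$ with one constant. So $u^k\in Q(x^k)$ and $G_\alpha(x^k,u^k)\to0$ imply $u^k\to u(x)$.

By (iv), every $\alpha$-approximating sequence therefore has a subsequence converging to a point $(x,u(x))$ that solves (OPNEC). Minimizing sequences are $\alpha$-approximating, so a solution exists. If it is unique, the whole sequence converges to it. $\square$

## 6 Conclusions

On unbounded strategy sets, a monotone game can be ill-posed although its variational inequality is well-posed. For finite dimensional polynomial games with a unique equilibrium, this first happens in degree 3 in general, in degree 4 for potential games, and in degree 6 without constraints. It never happens for strictly monotone polynomial games in finite dimension. For strongly monotone ones, the optimal growth exponent in the error bound is $\lfloor(d-1)/2\rfloor$ when $d\ge3$.

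The constructions in Theorems 3.2 and 4.2(ii) use nonpolyhedral cones. We have not determined the optimal exponent, or the critical degree for potential games, when the strategy sets are required to be polyhedra.
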